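# Robust PERT Scheduling without Paths or Duality: a Short Proof of Minoux's Theorem

Claude

*Autonomous unpublished manuscript*

**Keywords.** Two-stage robust linear programming, robust PERT scheduling, budgeted uncertainty

**Abstract**

Minoux (2007) showed that two-stage robust PERT scheduling on a circuitless network is solvable in polynomial time when the task durations range over a box, or over a scaled Hamming ball of integer radius Γ. We give a self-contained proof of this theorem, with the same recursion and the same running time. The original proof and the later layered-graph treatments first turn the problem into a maximization over paths, and then extract a recursion from the paths. We show that both steps can be omitted. It is enough to maximize the ordinary recursion for earliest starting dates over the scenarios, and to note that the starting date of a task does not depend on its own duration. No LP duality, flow, path or auxiliary graph is involved. Minoux's path formula is recovered afterwards as a consequence.

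## 1 Introduction

Robust linear programs come in two main kinds. In the *single-stage* kind, which goes back to Soyster (1973), all variables are fixed before the data are known. In the *two-stage* or *adjustable* kind (Ben-Tal et al. 2004), some variables may wait for the data.

Minoux (2007) studied two-stage programs with an uncertain right-hand side and applied them to PERT scheduling. His main theorem says that the earliest termination date that can be guaranteed is computable in polynomial time for two uncertainty sets. One is a product of intervals. The other allows at most Γ tasks to be late, in the spirit of Bertsimas and Sim (2004). His proof applies Farkas' Lemma, identifies the extreme rays of a cone of flows with paths, and invokes Bellman's principle for paths carrying a limited number of delays.

The same dynamic program has been found several times. As reported by Wu et al. (2026), Brown et al. (2005) already had the same time bound in the language of project interdiction. Bruni et al. (2017) derived the recursion by extending paths. Bendotti et al. (2019), Bold and Goerigk (2020) and Pass-Lanneau et al. (2020) use a layered graph made of Γ + 1 copies of the network.

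Closest in viewpoint to the present paper are the recursions for worst-case arrival times along one fixed route, in Agra et al. (2013) and Füchsle et al. (2022). The latter authors define their worst-case times as maxima over sets of delays, as we shall do. Also close is the extension of the critical path method to guaranteed finish times by Koster et al. (2024).

Thus the theorem and the algorithm below are known, and so is our starting point, the forward pass of the critical path method (Kelley and Walker 1959). What we contribute is the direct passage from this forward pass to the theorem. Section 2 recalls the general model and explains why we leave its dual aside. Section 3, which can be read on its own, contains the proof and compares it with earlier ones.

## 2 The two-stage model and its duals

Given a set $B$ of right-hand sides, the two-stage robust problem is

$$\max\{\gamma^T y \ :\ y\ge 0,\ \ \forall b\in B\ \ \exists z\ge 0 \text{ with } Fy+Gz\le b\}. \tag{I}$$

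Put $W=\{u\ge 0 : F^Tu\ge\gamma,\ G^Tu\ge 0\}$. Minoux associates two quantities with (I):

$$\alpha=\min_{u\in W}\min_{b\in B}u^Tb, \qquad \beta=\min_{u\in W}\max_{b\in B}u^Tb .$$

He presents $\alpha$ as the dual of the robust problem and $\beta$ as the robust version of the dual. He concludes that dualization does not turn uncertainty on $b$ into an equivalent problem with an uncertain objective.

**Remark 1:** One example confirms this conclusion and also shows that $\alpha$ is not in general the dual value of (I). Let $F$ and $G$ be the $2\times2$ identity matrix, $\gamma=(1,1)^T$ and $B=\{(1,0)^T,(0,2)^T\}$. Only $y=0$ is robust, so (I) has value $0$, as does its single-stage version. On the other hand $W=\{u: u_1\ge1,\ u_2\ge 1\}$, so $\alpha=1$ and $\beta=2$.

The discrepancy for $\alpha$ arises in Section 4 of Minoux (2007), where a sum of minima over $B$ is replaced by the minimum of the sum. His scheduling theorem does not use that step.

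## 3 A direct proof for robust PERT scheduling

### 3.1 Formulation and statement

Let $N$ be a circuitless directed graph with $m$ arcs on the tasks $1,\dots,n$, where $n\ge2$. Write $Pred[i]$ for the set of direct predecessors of $i$. As usual in a PERT network, the initial task $1$ is the only task without a predecessor, and the terminal task $n$ has no successor. We number the tasks topologically, which takes time $O(m)$, so that $j<i$ whenever $j\in Pred[i]$.

A *schedule* for a vector of durations $\theta\in\mathbb R^n_+$ is a vector $y$ of starting dates with

$$y_1=0,\qquad y_i\ge y_j+\theta_j\quad\text{for all } i \text{ and all } j\in Pred[i].$$

Let $D\subset\mathbb R^n_+$ be a nonempty bounded uncertainty set. A date $T$ is *robust* if every $\theta\in D$ admits a schedule with $y_n=T$. We seek the least robust date $T^*$. This is an instance of (I), with $y_n$ as the only first-stage variable.

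The *earliest dates* for $\theta$ are defined by the forward pass

$$t_1(\theta)=0,\qquad t_i(\theta)=\max_{j\in Pred[i]}\{t_j(\theta)+\theta_j\}\quad(i=2,\dots,n). \tag{1}$$

Given nominal durations $d_j\ge 0$, deviations $\Delta_j\ge0$ and a set $S$ of late tasks, let $\theta^S_j=d_j+\Delta_j$ for $j\in S$ and $\theta^S_j=d_j$ otherwise.

**Theorem (Minoux):**

*(a) If $D=\prod_j[d_j^-,d_j^+]$, then $T^*=t_n(d^+)$. This is computed in $O(m)$ operations.*

*(b) If $D=\{\theta^S:|S|\le\Gamma\}$ for an integer $0\le\Gamma\le n$, then $T^*=v[n,\Gamma]$, where*

$$v[i,k]=\max_{j\in Pred[i]}\max\{\,v[j,k]+d_j\ ;\ v[j,k-1]+d_j+\Delta_j\,\} \tag{2}$$

*for $i\ge2$ and $0\le k\le\Gamma$. The boundary values are $v[1,k]=0$ for $k\ge0$ and $v[j,-1]=-\infty$. This is computed in $O(m(\Gamma+1))$ operations.*

### 3.2 Proof of the theorem

We first recall the classical property of the forward pass.

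**Proposition 1:** *The vector $t(\theta)$ is a schedule for $\theta$, and every schedule $y$ for $\theta$ satisfies $y\ge t(\theta)$.*

**Proof:** The first claim is read off (1). For the second, $y_1=t_1$, and by induction $y_i\ge\max_{j\in Pred[i]}\{y_j+\theta_j\}\ge t_i$. ∎

Task $n$ has no successor, so its date in a schedule can be raised at will. Hence $T$ is robust if and only if $T\ge t_n(\theta)$ for all $\theta\in D$. That is,

$$T^*=\sup_{\theta\in D}t_n(\theta). \tag{3}$$

**Case 1:** *$D$ is a box.*

By (1), $t_n$ is nondecreasing in $\theta$, so the supremum in (3) is attained at $d^+$. Evaluating (1) takes one term per arc. This proves (a).

**Case 2:** *$D$ is a scaled Hamming ball.*

Write $t_i(S)$ for $t_i(\theta^S)$, and *define*

$$v[i,k]=\max_{|S|\le k}t_i(S),$$

an empty maximum being $-\infty$. The boundary values hold, and $T^*=v[n,\Gamma]$ by (3). It remains to check (2).

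In (1), $t_j$ is computed from $\theta_1,\dots,\theta_{j-1}$ alone. So *adding $j$ to $S$, or removing it, leaves $t_j(S)$ unchanged.* Forbidding $j$ therefore loses nothing, while imposing $j$ wastes one unit of the budget:

$$\max_{|S|\le k,\ j\notin S}t_j(S)=v[j,k],\qquad \max_{|S|\le k,\ j\in S}t_j(S)=v[j,k-1]. \tag{4}$$

Now maximize (1) over $|S|\le k$, exchange the two maxima, and use (4) to separate the cases $j\notin S$ and $j\in S$:

$$
\begin{aligned}
v[i,k]&=\max_{j\in Pred[i]}\ \max_{|S|\le k}\{t_j(S)+\theta^S_j\}\\
&=\max_{j\in Pred[i]}\max\{\,v[j,k]+d_j\ ;\ v[j,k-1]+d_j+\Delta_j\,\}.
\end{aligned}
$$

This is (2). Evaluating it for $i=2,\dots,n$ in turn takes two terms per arc and per value of $k$. This proves (b). ∎

Every finite number computed is a sum of at most $2n$ input numbers. For rational data, both algorithms are thus polynomial in the bit model as well.

**Remark 2:** Minoux's path formula follows for any nonempty bounded $D$. Give each arc $(j,i)$ the length $\theta_j$, and let $\theta(\pi)$ be the length of a path $\pi$ from $1$ to $n$. Adding the inequalities $t_i\ge t_j+\theta_j$ along $\pi$ gives $t_n(\theta)\ge\theta(\pi)$. Equality holds for a path that follows maximizing predecessors in (1) back from $n$. So (3) becomes

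$$T^*=\max_\pi\ \sup_{\theta\in D}\theta(\pi). \tag{RPS}$$

In Case 2, follow maximizing terms of (2) back from $[n,\Gamma]$, and put $j$ into $S$ whenever the second term is used. This yields a set $S$ with $|S|\le\Gamma$ and a path of length $v[n,\Gamma]$ under $\theta^S$. They are a worst scenario and a critical path for it.

As an illustration, take Minoux's network with arcs (1,2), (1,3), (2,3), (2,5), (2,6), (3,4), (3,7), (4,5), (5,7), (6,7). Let $d=\Delta=(2,4,3,4,4,8,0)$ and $\Gamma=2$. For each predecessor $j$ of task 7, the table gives the largest completion date $t_j(S)+\theta_j^S$ in the two cases of (4).

| | $j=3$ | $j=5$ | $j=6$ |
|---|---|---|---|
| $j\notin S$ | 12 + 3 | 21 + 4 | 12 + 8 |
| $j\in S$ | 10 + 6 | 17 + 8 | 10 + 16 |

For instance, $t_6=\theta_1+\theta_2$ can reach 12 with two delays, but only 10 if one of them is spent on task 6. The largest entry gives $T^*=26$, attained at $S=\{2,6\}$.

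### 3.3 Differences with the path-based approaches

Minoux reaches (RPS) through Farkas' Lemma, the generation of a cone by its extreme rays, and the decomposition of flows into paths. The later treatments can avoid these tools by quoting the critical path theorem. Written out in full, the shortest earlier argument that we know then has four steps:

1. The forward pass gives the least schedule, whence (3).
2. Earliest dates are lengths of longest paths, whence (RPS).
3. A path together with a scenario is encoded by a path with at most Γ marked tasks, or equivalently by a path of the layered graph. One checks in both directions that lengths are preserved.
4. The longest such paths satisfy (2), by Bellman's principle.

Step 2 unfolds a recursion into paths, and step 4 folds paths back into a recursion. Our proof keeps step 1 and replaces steps 2 to 4 by the identities (4) and one exchange of maxima. The fact behind (4) is no extra cost, since step 3 needs its counterpart: a path cannot collect the same delay twice.

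The gain over the original proof is the removal of all polyhedral theory. The gain over the four-step argument is more modest, since that argument is already elementary. It lies in dispensing with the critical path theorem, the encoding and the optimality principle.

This comparison rests on the texts of Minoux (2007), Bold and Goerigk (2020) and Pass-Lanneau et al. (2020), and on their accounts of earlier work. We have not examined the proofs of Brown et al. (2005) or Koster et al. (2024), and we claim no priority for the observation (4) taken by itself.

## 4 Conclusions

Minoux's theorem, for boxes and for scaled Hamming balls, follows from two properties of the forward pass: it gives the least schedule, and the starting date of a task ignores that task's own duration. The robust recursion (2) is the ordinary recursion (1) maximized over the scenarios. The path formula, which was the route to the theorem, becomes a by-product.

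## References

[1] AGRA A., CHRISTIANSEN M., FIGUEIREDO R., HVATTUM L.M., POSS M., REQUEJO C. (2013) The Robust Vehicle Routing Problem with Time Windows, Comput. Oper. Res., 40, 3, pp. 856-866.

[2] BENDOTTI P., CHRÉTIENNE P., FOUILHOUX P., PASS-LANNEAU A. (2019) The Anchor-Robust Project Scheduling Problem, preprint.

[3] BEN-TAL A., GORYASHKO A., GUSLITZER E., NEMIROVSKI A. (2004) Adjustable Robust Solutions of Uncertain Linear Programs, Math. Prog., 99, pp. 351-376.

[4] BERTSIMAS D., SIM M. (2004) The Price of Robustness, Oper. Res., 52, 1, pp. 35-53.

[5] BOLD M., GOERIGK M. (2020) A Compact Reformulation of the Two-Stage Robust Resource-Constrained Project Scheduling Problem, arXiv:2004.06547.

[6] BROWN G.G., CARLYLE W.M., ROYSET J.O., WOOD R.K. (2005) On the Complexity of Delaying an Adversary's Project, in The Next Wave in Computing, Optimization, and Decision Technologies, Springer, pp. 3-17.

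[7] BRUNI M.E., DI PUGLIA PUGLIESE L., BERALDI P., GUERRIERO F. (2017) An Adjustable Robust Optimization Model for the Resource-Constrained Project Scheduling Problem with Uncertain Activity Durations, Omega, 71, pp. 66-84.

[8] FÜCHSLE E., MOLTER H., NIEDERMEIER R., RENKEN M. (2022) Delay-Robust Routes in Temporal Graphs, arXiv:2201.05390.

[9] KELLEY J.E., WALKER M.R. (1959) Critical-Path Planning and Scheduling, Proc. Eastern Joint Computer Conference, pp. 160-173.

[10] KOSTER A.M.C.A., SEGSCHNEIDER J., VENTSCH N. (2024) Γ-Robust Optimization of Project Scheduling Problems, Comput. Oper. Res., 161, 106453.

[11] MINOUX M. (2007) Robust LP with Right-Handside Uncertainty, Duality and Applications, manuscript dated July 14, 2007; see also HAL hal-01301900.

[12] PASS-LANNEAU A., BENDOTTI P., BRUNOD-INDRIGO L. (2020) Exact and Heuristic Methods for Anchor-Robust and Adjustable-Robust RCPSP, arXiv:2011.02020.

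[13] SOYSTER A.L. (1973) Convex Programming with Set-Inclusive Constraints and Applications to Inexact Linear Programming, Oper. Res., 21, pp. 1154-1157.

[14] WU F., DEMEULEMEESTER E., MATUSCHKE J. (2026) The Project Scheduling Interdiction Problem with Delay Groups, arXiv:2608.27386.
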